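# Forward utilities and mean-field games with mixed CARA–CRRA preferences: crossing the critical level of competition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study portfolio games in which managers with exponential (CARA) and power (CRRA) zero-volatility forward utilities are all benchmarked against arithmetic average wealth. Stocks are log-normal and exposed to a common noise, competition weights are positive, and the CRRA managers have relative risk aversion above one. The aggregate competition weight $\psi$, which in the CARA game is a constant required to differ from $1$, becomes a stochastic process. We solve the finite-player game and the mean-field game with compactly supported types. In both, an equilibrium exists and is unique in law up to the ruin of a CRRA manager or of her benchmark. If $\psi$ starts below $1$, it reaches $1$ with positive probability before any time $T$, and no equilibrium on $[0,T]$ is adapted to the market noise. Just after $\psi$ reaches $1$, the sign of the aggregate position is asymptotically a fair coin, even given the entire path of that noise.

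**Keywords:** Forward utility, mean-field games, performance concerns, weak equilibrium, Tanaka equation.

## 1 Introduction

This work asks whether a population of competing fund managers can trade its way into the level of competition at which the equilibrium formulas break down, and what happens if it does.

For portfolio games under relative performance concerns we refer to [6, 11], and for forward utilities to [12]. Forward criteria under competition were developed for two managers in [1], and for CARA mean-field games by dos Reis and Platonov [4]. In the CARA games of [4, 11], the average exposure to the common noise is
$$\frac{\varphi^\sigma}{1-\psi^\sigma},$$
where $\varphi^\sigma$ aggregates risk tolerances and $\psi^\sigma$ aggregates competition weights. There is no constant equilibrium when $\psi^\sigma=1$. As $\psi^\sigma$ is fixed by the agents' types, this exceptional case is simply excluded.

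Later work covers CRRA preferences with consumption [5], random coefficients [13] and non-zero utility volatility [2], in each case with all agents in one utility family. Mixing the CARA and CRRA families is listed as open in [4, Section 5]. We show that in such a mixture the critical value cannot be excluded. The weight $\psi^\sigma$ moves with the distribution of wealth and reaches $1$ with positive probability, however small the competition weights or the share of either family.

The outcome is a failure of adaptedness. Under the assumptions of Sections 2 and 4.1, the equilibrium continues through the critical value and remains unique in law up to a ruin time. But the market noise no longer determines whether the managers are, in aggregate, long or short. Along the way the aggregate exposure is unbounded, and the time it spends above a level $K$ decays like $K^{-3}$.

In the portfolio literature, the closest result we know is the non-existence example of Frei and dos Reis [8], which rests on specially constructed random market coefficients. Our coefficients are constant, and an equilibrium does exist in a weak sense modelled on Carmona, Delarue and Lacker [3]. Multipliers of the form $1/(1-\psi)$ with state-dependent $\psi$ are also familiar from feedback models of hedging [9].

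The mechanism is that of Tanaka's equation $dY=\operatorname{sgn}(Y)\,dB$; see [7] for planar analogues. The classical argument uses the symmetry $Y\mapsto-Y$, which our equations lack. Moreover, Prokaj [14] proved that adding an independent Brownian motion to Tanaka's equation restores pathwise uniqueness, so one might expect idiosyncratic noise to repair the game. It does not. Theorem 1 treats smooth equations with a transversal simple pole along a hypersurface, in any dimension and with no symmetry or ellipticity. Its weak well-posedness part is a standard time change. Its fair-coin statement is, to our knowledge, new.

**Organization of the paper.** Section 2 presents the model and states Theorem 1. Sections 3 and 4 solve the finite-player and the mean-field game. Section 5 lists open questions, and the Appendix proves Theorem 1.

## 2 Asset specialization, forward utilities and mixed preferences

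**The market.** There are $n\ge2$ agents. Agent $i$ trades a bond with zero interest rate and a stock
$$\frac{dS^i_t}{S^i_t}=\mu_i\,dt+\nu_i\,dW^i_t+\sigma_i\,dB_t,\qquad \mu_i>0,\quad\sigma_i>0,\quad\nu_i\ge0 .$$
Put $\ell_i=\mu_i/\sigma_i$. To exclude arbitrage, the stocks with $\nu_i=0$ share the same $\ell_i$. The process $\mathbf W=(B,W^1,\dots,W^n)$ is a Brownian motion in a filtration $\mathbb F$ that satisfies the usual conditions and may be larger than its own.

**Agents' wealth.** Trading takes place on $[0,\eta)$, where $\eta\in(0,\infty]$ is a predictable time. Investing the amount $\pi^i$ gives
$$dX^i_t=\pi^i_t\,(\mu_i\,dt+\nu_i\,dW^i_t+\sigma_i\,dB_t),\qquad X^i_0=x_0^i>0 .$$
A strategy is *admissible* if it is progressively measurable, satisfies $\int_0^t|\pi^i_s|^2ds<\infty$ for $t<\eta$ and, for a CRRA agent, keeps wealth positive.

**The agents' social interaction.** Each agent has a benchmark $H$ and a competition weight $\theta\in(0,1]$. She belongs to class $\mathsf A$ (CARA) or class $\mathsf R$ (CRRA). Her relative performance $Z$ and initial utility $u$ are
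$$
\begin{aligned}
\mathsf A:&\quad Z=X-\theta H, && u(z)=-e^{-z/\delta}, &&\delta>0,\\
\mathsf R:&\quad Z=X/H^{\theta}, && u(z)=-z^{1-1/\delta}, &&0<\delta<1 .
\end{aligned}
$$
In the finite game the benchmark of agent $i$ is $H^i=\frac1{n-1}\sum_{j\ne i}X^j$, as in [4]. The geometric average of [5, 11] is not available, since CARA wealth can be negative. For $n=2$, the metric of class $\mathsf R$ is that of [1].

We attach to each agent the positive constants
$$a=\frac{\delta\mu\sigma}{\nu^2+\sigma^2},\qquad 
\kappa=\frac{\theta\sigma^2}{\nu^2+\sigma^2}\ \text{ in class }\mathsf A,\qquad
\kappa=\frac{\theta(1-\delta)\sigma^2}{\nu^2+\sigma^2}\ \text{ in class }\mathsf R .$$
Thus $\kappa\le1$ in class $\mathsf A$ and $\kappa<1$ in class $\mathsf R$.

### 2.1 Forward dynamic utilities

We use zero-volatility utilities of the separable form found in [1, 4]:
$$U(z,t)=u(z)\exp\Big(\int_0^t\lambda_s\,ds\Big),$$
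with $\lambda$ progressively measurable and locally integrable on $[0,\eta)$.

**Definition 1 (Best response).** A pair $(U,\pi^*)$, with $\pi^*$ admissible, is a *best response* to $H$ if $U(Z_t,t)$ is a local supermartingale on $[0,\eta)$ for every admissible strategy, and a local martingale for $\pi^*$.

### 2.2 Stochastic differential equations with a pole

Let $O\subset\mathbb R^d$ be open, and let $h:O\to\mathbb R$, $V:O\to\mathbb R^{d\times d'}$ and $V_0:O\to\mathbb R^d$ be smooth. Both games will reduce to an equation
$$dY_t=\frac{V(Y_t)}{h(Y_t)}\,d\mathbf W_t+\frac{V_0(Y_t)}{h(Y_t)^2}\,dt,\qquad Y_0=y_0\in O,\tag{1}$$
where $\mathbf W$ is now a $d'$-dimensional Brownian motion.

A *solution* is a continuous adapted $O$-valued process on $[0,\eta)$ that satisfies (1) and the following two conditions:

- $Q_t:=\int_0^th(Y_s)^{-2}ds<\infty$ for $t<\eta$;
- on $\{\eta<\infty\}$, the path is contained in no compact subset of $O$.

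We call a process *strong* if it is adapted to the augmentation of $\sigma(\chi,\mathbf W_s:s\le t)$ for some random element $\chi$ independent of $\mathbf W$. The usual notion takes $\chi$ constant, while ours also allows an independent randomization device. A solution or equilibrium *on $[0,T]$* is one for which all requirements are imposed only up to time $T$.

Write $\Gamma=\{h=0\}$, $g=V^\top\nabla h$ and $\tau=\inf\{t<\eta:Y_t\in\Gamma\}$, with $\inf\emptyset=\infty$.

**Theorem 1.** *Assume that $g\neq0$ on $\Gamma$.*

*(a) A solution of (1) exists on some filtered probability space. The conditional law of $(\eta,Y,\mathbf W)$ given $\mathcal F_0$ depends only on $y_0$. Up to time $\tau$, the solution is adapted to $\mathbf W$.*

*(b) On $\{\tau<\infty\}$,*
$$\mathbb P\big(h(Y_{\tau+t})>0\ \big|\ \mathbf W_s,\ 0\le s<\infty\big)\longrightarrow\tfrac12\quad\text{in probability as }t\downarrow0 .$$

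*(c) Almost surely, for $\tau<t<\eta$, the two quantities $K^3\operatorname{Leb}\{s\le t:\pm1/h(Y_s)>K\}$ have a common limit in $(0,\infty)$ as $K\to\infty$.*

*(d) Let $V_1$ be the first column of $V$. Suppose that $h(y_0)>0$ and that the integral curve of $-V_1$ from $y_0$ reaches $\{h<0\}$ within $O$. Then, for every $T>0$, we have $\mathbb P(\tau<T)>0$ and there is no strong solution on $[0,T]$.*

For example, $dY=dB/Y+\varepsilon\,dW$ with $Y_0=0$ has no strong solution for any $\varepsilon$, by (a) and (b). This contrasts with the perturbed Tanaka equation of [14].

## 3 Forward relative performance criteria

### 3.1 Best responses

The following computation is that of [1, 4]. We include it because we need uniqueness as well as optimality.

**Proposition 1 (Best responses).** *Let $dH=\alpha\,dt+\Sigma\,dB+dL$ on $[0,\eta)$, where $L$ is a stochastic integral against the other agents' idiosyncratic noises. In class $\mathsf R$, assume $H>0$. Then there is exactly one best response, up to null sets, and its strategy is given by*
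$$\sigma\pi^*=a+\kappa\Sigma\quad\text{in class }\mathsf A,\qquad \sigma\pi^*=X^*\Big(a+\kappa\frac{\Sigma}{H}\Big)\quad\text{in class }\mathsf R.\tag{2}$$

*Proof.* Set $(\gamma,p,v)=(1/\delta,\pi,\Sigma)$ in class $\mathsf A$ and $(\gamma,p,v)=(1/\delta-1,\pi/X,\Sigma/H)$ in class $\mathsf R$. By Itô's formula, the drift of $U(Z_t,t)$ is $|U(Z_t,t)|\,(G_t(p_t)-\lambda_t)$, where
$$G_t(p)=G_t(0)+\gamma\Big[(\mu+\gamma\theta\sigma v_t)\,p-\frac{\nu^2+\sigma^2}{2\delta}\,p^2\Big].$$
Here $G_t(0)$ is locally integrable and depends on neither the agent's strategy nor her wealth.

The unique maximizer of $G_t$ gives (2), which is admissible. So the supermartingale condition is equivalent to $\lambda_t\ge\max G_t$ a.e. Given this, the martingale condition holds exactly when $\lambda_t=\max G_t$ and the maximizer is used. ∎

### 3.2 The forward Nash equilibrium

Write $x_{-i}=\sum_{j\ne i}x_j$. All performance metrics are defined on
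$$O=\{x\in\mathbb R^n:\ x_i>0\text{ and }x_{-i}>0\text{ for all }i\in\mathsf R\}.$$

**Definition 2 (Forward Nash equilibrium).** An equilibrium consists of a filtered space carrying $\mathbf W$, a time $\eta$ and pairs $(U^i,\pi^{i,*})$ such that:

- the wealth vector $X$ stays in $O$ on $[0,\eta)$;
- each $(U^i,\pi^{i,*})$ is a best response to $H^i$;
- the game ends only at ruin, that is, $\inf_{t<\eta}\min_{i\in\mathsf R}(X^i_t\wedge H^i_t)=0$ on $\{\eta<\infty\}$.

The equilibrium is *strong* if $X$ is strong.

For $x\in O$ define
$$(b_i,k_i)=\Big(a_i,\frac{\kappa_i}{n-1}\Big)\ \text{ for }i\in\mathsf A,\qquad (b_i,k_i)=\Big(a_ix_i,\frac{\kappa_ix_i}{x_{-i}}\Big)\ \text{ for }i\in\mathsf R,$$
$$\varphi^\sigma_n(x)=\frac1n\sum_{i=1}^n\frac{b_i}{1+k_i},\qquad\psi^\sigma_n(x)=\sum_{i=1}^n\frac{k_i}{1+k_i}.$$
When $\mathsf R$ is empty these are the constants of [4]. Let $\overline{\pi\sigma}=\frac1n\sum_i\sigma_i\pi^{i,*}$, and let $\tau$ be the first time at which $\psi^\sigma_n(X_t)=1$.

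**Theorem 2.** *In the model of Section 2, assume that both classes are non-empty. Then a forward Nash equilibrium exists and is unique in law. Its strategies are*
$$\sigma_i\pi^{i,*}_t=\frac{b_i(X_t)+n\,k_i(X_t)\,\overline{\pi\sigma}_t}{1+k_i(X_t)},\qquad \overline{\pi\sigma}_t=\frac{\varphi^\sigma_n(X_t)}{1-\psi^\sigma_n(X_t)}.\tag{3}$$
*If $\psi^\sigma_n(x_0)<1$, then the following also hold.*

*(i) For every $T>0$, we have $\mathbb P(\tau<T)>0$ and there is no strong equilibrium on $[0,T]$.*

*(ii) On $\{\tau<\infty\}$, $\ \mathbb P(\overline{\pi\sigma}_{\tau+t}>0\mid\mathbf W)\to\frac12$ in probability as $t\downarrow0$.*

*(iii) Almost surely, for $\tau<t<\eta$, the quantities $K^3\operatorname{Leb}\{s\le t:\pm\overline{\pi\sigma}_s>K\}$ have a common limit in $(0,\infty)$ as $K\to\infty$.*

**Remark 1.** With equal initial wealths, $\psi^\sigma_n(x_0)=\sum_i\kappa_i/(n-1+\kappa_i)<1$, so (i)–(iii) need no further condition.

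**Remark 2.** Mixing is essential. A CARA population with $\psi_n^\sigma\ne1$ has the constant equilibrium of [4]. In a CRRA population, (2) reads $v_i=a_i+\kappa_i\sum_{j\neq i}x_jv_j/x_{-i}$ for $v_i=\sigma_i\pi^i/x_i$. This is a contraction in the maximum norm. Its solution is smooth and bounded in $x$, so the equilibrium is strong and global.

*Proof of Theorem 2.*

*Step 1. Reduction to (1).* Put $s_i=\sigma_i\pi^{i,*}$ and $S=\sum_is_i$. By Proposition 1, the agents respond optimally to each other if and only if $s_i=b_i+k_i(S-s_i)$ for all $i$. Equivalently,
$$s_i=\frac{b_i+k_iS}{1+k_i},\qquad S(1-\psi^\sigma_n)=n\varphi^\sigma_n .$$
Since $\varphi^\sigma_n>0$, this forces $\psi^\sigma_n(X_t)\neq1$ for a.e. $t$ and gives (3). Define the smooth functions
$$h=\frac{1-\psi^\sigma_n}{n\varphi^\sigma_n},\qquad w_i=\frac{b_ih+k_i}{1+k_i},\qquad\text{so that}\quad\sum_iw_i=1 .$$
Then $S=1/h(X)$ and
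$$dX^i=\frac{w_i(X)}{h(X)}\Big(dB+\frac{\nu_i}{\sigma_i}dW^i\Big)+\frac{\ell_i\,w_i(X)h(X)}{h(X)^2}\,dt.\tag{4}$$
This has the form (1) with $V_1=w$. The strategies are admissible exactly when $Q_t=\int_0^tS^2ds<\infty$ for $t<\eta$. Hence every equilibrium is a solution of (4).

Conversely, a solution of (4) is an equilibrium provided that it ends only at ruin. Fix $T$. Our assumption on the $\ell_i$ gives an equivalent measure on $\mathcal F_T$ under which all stocks are martingales. Under it, $\sum_iX^i$ is a positive continuous local martingale on $[0,\eta\wedge T)$. So its paths are bounded and have finite quadratic variation, and in particular $\int_0^{\eta\wedge T}S^2dt<\infty$.

For $i\in\mathsf A$ we have $|s_i|\le a_i+|S|$, and for $i\in\mathsf R$ we have $0<X^i<\sum_jX^j$. Therefore $X$ has bounded paths on $[0,\eta\wedge T)$. It can leave all compact subsets of $O$ only by approaching $\partial O$, which is ruin.

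*Step 2. Transversality.* Let $i\in\mathsf R$. The identity $w_i=b_ih+k_i(1-w_i)$ can be written as
$$w\cdot\nabla\log x_i=a_ih+\kappa_i\,w\cdot\nabla\log x_{-i},\qquad\text{where}\quad w\cdot\nabla\log x_{-i}=\frac{1-w_i}{x_{-i}}.\tag{5}$$
On $\Gamma$ we have $w_i=k_i/(1+k_i)<1$, and so
$$w\cdot\nabla\log k_i=-(1-\kappa_i)\frac{1-w_i}{x_{-i}}<0 .$$
The $k_i$ with $i\in\mathsf A$ are constant. Hence $w\cdot\nabla h>0$ on $\Gamma$. Theorem 1(a)–(c) now gives existence, uniqueness in law, (ii) and (iii).

*Step 3. Reaching the critical set.* Let $\dot x=-w(x)$ with $x(0)=x_0$, and let $[0,r_*)$ be its maximal interval in $O$. Suppose that $h>0$ along the whole curve.

Total wealth is positive in $O$ and decreases at unit rate, so $r_*<\infty$. Since $0<w_i<1$, the curve converges to a point of $\partial O$.

Fix $j\in\mathsf A$ and let $i\in\mathsf R$. We have $h\le(1+k_j)/a_j$, so integrating (5) gives $x_i\ge c\,x_{-i}^{\kappa_i}$ with $c>0$. On the other hand, $\psi^\sigma_n<1$ implies $k_i<1/k_j$, that is, $x_i\le Cx_{-i}$. As $\kappa_i<1$, these two inequalities keep $x_{-i}$ and $x_i$ away from zero. This contradicts convergence to $\partial O$.

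Thus the curve meets $\Gamma$, and by Step 2 it crosses into $\{h<0\}$. Theorem 1(d) gives (i). ∎

For two managers, (3) takes a simple form.

**Corollary 1 (Single stock).** *Let $n=2$, $\mathsf A=\{1\}$, $\mathsf R=\{2\}$, $\nu_i=0$ and $(\mu_i,\sigma_i)=(\mu,\sigma)$. With $c=\theta_1\theta_2(1-\delta_2)$,*
$$\pi^{1,*}=\frac{\mu}{\sigma^2}\,X^1\,\frac{\delta_1+\theta_1\delta_2X^2}{X^1-cX^2},\qquad 
\pi^{2,*}=\frac{\mu}{\sigma^2}\,X^2\,\frac{\delta_2X^1+\theta_2(1-\delta_2)\delta_1}{X^1-cX^2}.$$
*If $x^1_0>cx^2_0$, there is no strong equilibrium on any interval $[0,T]$.*

The critical time here is the moment when the CARA manager's wealth falls to the fraction $c$ of her rival's. Both managers are still solvent at that time.

## 4 The mean-field game

### 4.1 Agents through their type distribution

Following [4, 11], the generic agent has a random type: her class, together with $(\xi,\delta,\theta,\mu,\nu,\sigma)$, where $\xi>0$ is initial wealth. We denote the type by $\zeta$. The parameter ranges are those of Section 2, and $\ell=\mu/\sigma$ may be random.

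**Assumption 1.** Both classes have positive probability, and $\zeta$ takes values in a compact subset of the type space.

The common information is a filtration $\mathbb G$ in which $B$ is a Brownian motion. The generic agent lives on the product of this space with a space carrying $\zeta$ and an independent Brownian motion $W$. She observes $\mathbb G$, $\zeta$ and $W$, and her wealth solves
$$dX=\pi(\mu\,dt+\nu\,dW+\sigma\,dB),\qquad X_0=\xi .$$

### 4.2 The equilibrium

**Definition 3 (MF-forward equilibrium).** An equilibrium consists of $(\mathbb G,B)$, a time $\eta$ announced by bounded $\mathbb G$-stopping times $\eta_k$, a positive continuous $\mathbb G$-adapted process $\overline X$ on $[0,\eta)$, and a pair $(U,\pi^*)$, such that:

- $(U,\pi^*)$ is a best response to $\overline X$;
- $\mathbb E\int_0^{\eta_k}|\pi^*_t|^2dt<\infty$ and $\overline X_{t\wedge\eta_k}=\mathbb E[X^*_{t\wedge\eta_k}\mid\mathcal G_t]$ for all $k$ and $t$;
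- $\inf_{t<\eta}\overline X_t=0$ on $\{\eta<\infty\}$.

The equilibrium is *strong* if $\overline X$ is strong with respect to $\mathbf W=B$.

In [4], $\mathbb G$ is the filtration of $B$, so only strong equilibria are considered. The idea of allowing a larger common filtration comes from [3].

### 4.3 Solving the game

For $y=(t,b,M,I,Q,m)\in O:=\mathbb R^5\times(0,\infty)$, set
$$x(y,\zeta)=\xi\exp\Big\{ab+\kappa M+\ell(at+\kappa I)-\tfrac12\big(a^2t+2a\kappa I+\kappa^2Q\big)\Big\}.$$
With expectations taken over $\zeta$ only, define
$$\varphi^\sigma(y)=\mathbb E[a;\mathsf A]+\mathbb E[a\,x;\mathsf R],\qquad\psi^\sigma(y)=\mathbb E[\kappa;\mathsf A]+\frac1m\,\mathbb E[\kappa\,x;\mathsf R].$$
Define $\varphi^\mu$ and $\psi^\mu$ in the same way, with an extra factor $\ell$ inside each expectation. By Assumption 1 these functions are smooth, $\varphi^\sigma\ge\mathbb E[a;\mathsf A]>0$, and $\psi_{\mathsf A}:=\mathbb E[\kappa;\mathsf A]<1$.

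Consider $Y_t=(t,B_t,M_t,I_t,Q_t,\overline X_t)$, started at $y_0=(0,0,0,0,0,\mathbb E\xi)$, with
$$
\begin{gathered}
dM=v\,dB,\qquad dI=v\,dt,\qquad dQ=v^2dt,\qquad d\overline X=\big(\varphi^\mu(Y)+\psi^\mu(Y)\Sigma\big)dt+\Sigma\,dB,\\
\Sigma=\overline X\,v=\frac{\varphi^\sigma(Y)}{1-\psi^\sigma(Y)} .
\end{gathered}\tag{6}
$$
Let $\tau$ be the first time at which $\psi^\sigma(Y_t)=1$.

**Theorem 3.** *Under Assumption 1, an MF-forward equilibrium exists and is unique in law. It is given by (6) and by (2) with $H=\overline X$. If $\psi^\sigma(y_0)<1$, as happens whenever $\xi$ is deterministic, then the following also hold.*

*(i) For every $T>0$, we have $\mathbb P(\tau<T)>0$ and there is no strong equilibrium on $[0,T]$.*

*(ii) On $\{\tau<\infty\}$, $\ \mathbb P(\Sigma_{\tau+t}>0\mid B)\to\frac12$ in probability as $t\downarrow0$.*

*(iii) Almost surely, for $\tau<t<\eta$, the quantities $K^3\operatorname{Leb}\{s\le t:\pm v_s>K\}$ have a common limit in $(0,\infty)$ as $K\to\infty$.*

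*Proof.* Put $D=m(1-\psi^\sigma)$ and $h=D/\varphi^\sigma$. Then $v=1/h(Y)$, and (6) is equation (1) with
$$V=(0,h,1,0,0,m)^\top,\qquad V_0=(h^2,0,0,h,1,\varphi^\mu h^2+\psi^\mu mh)^\top .$$

*Step 1. Every equilibrium solves (6).* Integrating the wealth equation over $(\zeta,W)$ up to each $\eta_k$ gives
$$d\overline X=\mathbb E[\mu\pi^*_t\mid\mathcal G_t]\,dt+\Sigma_t\,dB,\qquad\Sigma_t:=\mathbb E[\sigma\pi^*_t\mid\mathcal G_t].$$
The process $v=\Sigma/\overline X$ is locally square integrable, so it defines $M$, $I$ and $Q$. Proposition 1 gives (2).

In class $\mathsf R$, the ratio $X^*/\xi$ is therefore the stochastic exponential of $\int(a+\kappa v)(\ell\,dt+dB+\frac\nu\sigma dW)$. Since $v$ is $\mathbb G$-adapted, integrating $X_t^*$ over $W$ yields $x(Y_t,\zeta)$. Consequently
$$\mathbb E[\sigma\pi^*_t\mid\mathcal G_t]=\varphi^\sigma(Y_t)+\psi^\sigma(Y_t)\Sigma_t,\qquad \mathbb E[\mu\pi^*_t\mid\mathcal G_t]=\varphi^\mu(Y_t)+\psi^\mu(Y_t)\Sigma_t.\tag{7}$$
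As $\varphi^\sigma>0$, the system (6) follows. Also $\Sigma=d\langle\overline X,B\rangle/dt$, so $Y$ is strong whenever $\overline X$ is.

*Step 2. Every solution of (6) is an equilibrium.* Take the best response to $\overline X$. Let $\eta_k$ be the minimum of $k$ and the exit time of $Y$ from the $k$-th set of a compact exhaustion of $O$. Both $Q$ and $\overline X$ are bounded on $[0,\eta_k]$. Hence $\sup_{t\le\eta_k}|X^*_t|$ has all moments and $\mathbb E\int_0^{\eta_k}|\pi^*|^2dt<\infty$. The computation of (7) applies again, and shows that $\mathbb E[X^*_t\mid\mathcal G_t]$ and $\overline X_t$ have the same differential up to $\eta_k$.

It remains to rule out the event $\{\eta<\infty,\ \inf_{t<\eta}\overline X_t>0\}$. We argue pathwise on this event.

Suppose first that $Q_t\to\infty$ as $t\uparrow\eta$. We have $|I|\le\sqrt{tQ}$, and the law of the iterated logarithm gives $|M|\le2\sqrt{Q\log\log Q}$ eventually. With $z=\kappa\sqrt Q$ and $L=3\sqrt{\log\log Q}$, it follows that eventually $x\le Ce^{zL-z^2/2}$, uniformly in $\zeta$. Thus
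$$x\le C(\log Q)^{9/2},\qquad \kappa x\le CQ^{-1/2}e^{(L+1)^2/2}\to0 .$$
So $\psi^\sigma(Y_t)\to\psi_{\mathsf A}<1$, and eventually $\dot Q=v^2\le C(\log Q)^9$. This prevents $Q$ from exploding in finite time, a contradiction.

Hence $Q$ is bounded on $[0,\eta)$, and $M$ and $I$ converge. The equation for $\overline X$ is then linear with integrable coefficients, so $\overline X$ converges too. Thus $Y$ stays in a compact subset of $O$, which is impossible when $\eta<\infty$.

*Step 3. Transversality.* We have $D=(1-\psi_{\mathsf A})m-\mathbb E[\kappa x;\mathsf R]$. On $\Gamma=\{D=0\}$,
$$\varphi^\sigma\,V\cdot\nabla h=(1-\psi_{\mathsf A})m-\mathbb E[\kappa^2x;\mathsf R]=\mathbb E[\kappa(1-\kappa)x;\mathsf R]>0 .$$
Theorem 1(a)–(c) gives existence, uniqueness in law, (ii) and (iii).

*Step 4. Reaching the critical set.* Along the integral curve of $-V$ from $y_0$, with parameter $r$,
$$t=I=Q=0,\qquad M=-r,\qquad m=e^{-r}\,\mathbb E\xi,\qquad \dot b=-h .$$
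Suppose that $h>0$ along the whole curve. Then $h\le m/\mathbb E[a;\mathsf A]$, so $b$ is bounded and the curve exists for all $r$. Let $\bar\kappa<1$ bound $\kappa$ on $\mathsf R$. Then $\mathbb E[\kappa x;\mathsf R]\ge ce^{-\bar\kappa r}$, so $\psi^\sigma\to\infty$, which contradicts $h>0$.

The curve therefore meets $\Gamma$, and crosses it by Step 3. Theorem 1(d) gives (i). Finally, if $\xi$ is deterministic then $\psi^\sigma(y_0)=\mathbb E\kappa<1$. ∎

The common stock case shows that the ruin time cannot be dropped from Definition 3.

**Corollary 2 (Single stock).** *Under Assumption 1, let $\nu=0$ and let $\xi,\mu,\sigma$ be deterministic. Then (i)–(iii) of Theorem 3 hold, and $\mathbb P(\eta<\infty)>0$.*

*Proof.* Only the last claim is new. Suppose that $\eta=\infty$ a.s. Put $\widetilde B_t=B_t+\ell t$ and $X^{\mathsf R}_t=\mathbb E[x(y,\zeta);\mathsf R]\big|_{y=Y_t}$. By (6),
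$$d\big((1-\psi_{\mathsf A})\overline X-X^{\mathsf R}\big)=\mathbb E[a;\mathsf A]\,d\widetilde B .$$
Under the measure that makes $\widetilde B$ a Brownian motion on $[0,T]$, both $\overline X$ and $X^{\mathsf R}$ are positive supermartingales. The expectation of $|\widetilde B_T|$ is then bounded in $T$, which is false. ∎

## 5 Outlook and open questions

In the mixed populations studied here, the condition $\psi^\sigma\ne1$ of [4] is violated dynamically. What survives is an equilibrium that is unique in law but is not a function of the market noise.

We have not proved that the $n$-player equilibria converge in law to the mean-field one. The clock $Q$, in which both systems are regular, looks like the right tool. Populations whose CRRA risk aversions lie on both sides of one are also not covered, since $\kappa$ then changes sign and transversality may fail. Finally, it would be interesting to know whether managers who rebalance only at discrete dates, in the spirit of [4, Section 4.4], approach the weak equilibrium as the dates become dense.

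## Appendix: Proof of Theorem 1

We use standard facts on time changes, local times and Bessel processes from [15, Chapters V, VI and XI].

### A.1 The time change: parts (a) and (c)

Let $\beta$ be a Brownian motion. The equation
$$d\widetilde Y_q=V(\widetilde Y_q)\,d\beta_q+V_0(\widetilde Y_q)\,dq,\qquad\widetilde Y_0=y_0,\tag{8}$$
has a unique strong solution up to its explosion time $e$ in $O$. It is linked to (1) by
$$\rho_q=\int_0^qh(\widetilde Y_r)^2dr,\qquad Y_{\rho_q}=\widetilde Y_q,\qquad\mathbf W_{\rho_q}=\int_0^qh(\widetilde Y_r)\,d\beta_r,\qquad\eta=\rho_e.\tag{9}$$

*Existence.* The occupation formula gives $\int 1_{\{h=0\}}|g|^2(\widetilde Y_q)\,dq=0$. So $\widetilde Y$ spends no time on $\Gamma$, and $\rho$ is strictly increasing. Thus (9) defines $Y$ and $\mathbf W$ on $[0,\eta)$. By Lévy's theorem $\mathbf W$ is a Brownian motion, which we continue independently after $\eta$. Equation (1) holds with $Q=\rho^{-1}$.

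We must check that $\eta=\infty$ when $\widetilde Y$ stays in a compact set. In that case $e=\infty$. The drift of $h(\widetilde Y)^2$ is at least $c-Ch^2$ for some $c>0$, and its martingale part has bracket at most $C\rho_q$. If $\rho_\infty$ were finite, $h(\widetilde Y_q)^2$ would tend to infinity, which is impossible.

*Uniqueness.* Given a solution of (1), let $\rho=Q^{-1}$ and $\beta_q=\int_0^{\rho_q}h(Y)^{-1}d\mathbf W$, continued independently after $Q_{\eta}$. Then $\beta$ is a Brownian motion independent of $\mathcal F_0$, and (8) and (9) hold for $q<Q_\eta$.

If $Q_\eta<\infty$, the path leaves every compact set. This holds by definition when $\eta<\infty$, and otherwise because $\infty=\eta=\int_0^{Q_\eta}h^2dq$. Hence $Q_\eta=e$. So, up to time $\eta$, the pair $(Y,\mathbf W)$ is a fixed functional of $\beta$, and the later increments of $\mathbf W$ are independent of the past.

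Off $\Gamma$ the coefficients of (1) are locally Lipschitz, which gives adaptedness up to $\tau$. This proves (a). The same argument applies to an $\mathcal F_0$-measurable starting point.

*The cubic law.* Let $L^z$ be the local times of $h(\widetilde Y)$. For large $K$,
$$\operatorname{Leb}\{s\le t:\pm1/h(Y_s)>K\}=\int_0^{1/K}z^2\int_0^{Q_t}|g(\widetilde Y_q)|^{-2}\,dL^{\pm z}_q\,dz .$$
The local times are continuous at $z=0$, because the drift is absolutely continuous and $\widetilde Y$ spends no time on $\Gamma$. After multiplication by $K^3$, both expressions therefore tend to $\frac13\int_0^{Q_t}|g|^{-2}dL^0$.

Near a point of $\Gamma$, a Girsanov transformation turns $h(\widetilde Y)$ into a Brownian motion run with a strictly increasing clock. So $L^0$ increases immediately after the first zero, and the limit is positive for $t>\tau$. This proves (c).

### A.2 A normal form for part (b)

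By (a) applied at time $\tau$, and by dominated convergence, we may assume $y_0\in\Gamma$. It then suffices to prove
$$\liminf_{t\downarrow0}\ \inf_F\ \mathbb P\big(F(\mathbf W)\,h(Y_t)<0\big)\ge\tfrac12,\tag{10}$$
where $F$ ranges over the Borel functionals with values $\pm1$. Indeed, the infimum equals $\mathbb E[p_+\wedge p_-]$, where $p_\pm=\mathbb P(\pm h(Y_t)>0\mid\mathbf W)$ and $p_++p_-\le1$.

Statement (10) depends only on the coefficients near $y_0$. We normalize them in three steps.

1. Replace $(h,V,V_0)$ by $(fh,fV,f^2V_0)$ with $f=|g|^{-1/2}$. This leaves (1) unchanged and makes $|g|=1$ on $\Gamma$.
2. Choose coordinates in which $y_0=0$ and $h(y)=y^1$. By Itô's formula the equation keeps the form (1).
3. Compose $V$, coordinate by coordinate, with a smooth function of small range that is the identity near $0$, and cut off $V_0$.

Now $O=\mathbb R^d$, the coefficients $V,V_0$ are bounded and Lipschitz, and $V_0$ has compact support. The vector $g$ is the first row of $V$, and it satisfies $|g|\ge\frac12$ and $\big||g|^2-1\big|\le C|h|$. For $R=h(Y)^2/2$ we obtain
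$$dR=g(Y)\cdot d\mathbf W+\frac{dt}{4R}+r_t\,dt,\qquad|r_t|\le\frac C{|h(Y_t)|}.\tag{11}$$
Let $\mathbf e$ be the first coordinate vector.

### A.3 The same noise can drive the solution to either side

The process $|h(Y)|$ is close to a martingale off $\Gamma$, so a solution started at distance $\varepsilon$ from $\Gamma$ and killed there keeps an expected distance of about $\varepsilon$. The next lemma shows that almost nothing is lost by requiring the solution started on the opposite side to survive too.

**Lemma 1.** *For every $\gamma\in(0,1)$ there is $t_0\in(0,1]$ with the following property. Let $y\in\Gamma$ and $0<\varepsilon^4\le t_0$. Let $Y^\pm$ solve (1) from $y\pm\varepsilon\mathbf e$ with the same $\mathbf W$. Then for all $t\le t_0$,*
$$\mathbb E\Big[\min_\pm|h(Y^\pm_t)|\ ;\ Y^+\text{ and }Y^-\text{ avoid }\Gamma\text{ on }[0,t]\Big]\ge(1-\gamma)\,\varepsilon .$$

*Proof.* Let $u=g(y)$, which is a unit vector, and let $R^\pm=h(Y^\pm)^2/2$. Write $s=s(t)=t+\varepsilon^4$. Let $R^0$ solve
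$$dR^0=u\cdot d\mathbf W+\frac{dt}{4R^0},\qquad R^0_0=\frac{\varepsilon^2}2,$$
with absorption at $0$. This is a Bessel process of dimension $3/2$, and $\sqrt{2R^0}/\varepsilon$ is a martingale. Use this martingale as the density of a measure $\widehat{\mathbb P}$ on $\mathcal F_{t_0}$. Under $\widehat{\mathbb P}$, the process $\widehat{\mathbf W}=\mathbf W-u\int dt/(2R^0)$ is a Brownian motion and $R^0$ is a Bessel process of dimension $5/2$.

The expectation in the lemma is at least
$$\varepsilon\,\widehat{\mathbb E}\Big[\min_\pm(R^\pm_t/R^0_t)^{1/2}\ ;\ Y^\pm\text{ avoid }\Gamma\text{ on }[0,t]\Big].$$
So it suffices to show that
$$|R^\pm-R^0|\le Cs^{1/15}R^0\quad\text{on }[0,t_0]\tag{12}$$
with $\widehat{\mathbb P}$-probability tending to $1$ as $t_0\to0$, uniformly in $y$ and $\varepsilon$.

*Step 1. Two estimates.* Both follow by summing over the blocks $s\in[s_k,2s_k]$, where $s_k=2^k\varepsilon^4\le2t_0$.

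First, $(R^0)^{-1/2}$ is a $\widehat{\mathbb P}$-supermartingale. Its mean at time $t$ is at most $Cs^{-1/4}$, by its initial value and by comparison with the Bessel process started at $0$. By the maximal inequality, $R^0$ falls below $(2s_k)^{11/20}$ during block $k$ with probability at most $Cs_k^{1/40}$. Hence
$$\widehat{\mathbb P}\big(R^0\ge s^{11/20}\text{ on }[0,t_0]\big)\ge1-Ct_0^{1/40}.\tag{13}$$

Second, let $J$ be a continuous local martingale with $J_0=0$ and $\langle J\rangle\le Cs^{2p}$, and let $0<p'<p$. Doob's inequality gives
$$\widehat{\mathbb P}\big(|J|\le s^{p'}\text{ on }[0,t_0]\big)\ge1-C't_0^{2(p-p')}.\tag{14}$$

*Step 2. A bootstrap.* Let $\varsigma$ be the first time at which
$$\min(R^0,R^+,R^-)\le\tfrac12s^{11/20}\qquad\text{or}\qquad\max_\pm|Y^\pm-y|\ge s^{1/6},$$
capped at $t_0$. For small $t_0$ we have $\varsigma>0$. Up to $\varsigma$ we have $|h(Y^\pm)|\ge s^{11/40}$. Consider
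$$Y^\pm-y=\pm\varepsilon\mathbf e+\int\frac Vh\,d\widehat{\mathbf W}+\int\Big(\frac{Vu}{2hR^0}+\frac{V_0}{h^2}\Big)dt .$$
Up to $\varsigma$, the martingale has bracket at most $Cs^{9/20}$, and the last integral is at most $Cs^{7/40}$ in norm. Apply (14) to the stopped martingale with $p'=1/5$. With probability tending to one,
$$|Y^\pm-y|\le Cs^{7/40}\quad\text{on }[0,\varsigma].\tag{15}$$

Next, (11) gives
$$R^\pm-R^0=\int\Big(\frac1{4R^\pm}-\frac1{4R^0}\Big)dt+E^\pm,$$
$$E^\pm=\int(g(Y^\pm)-u)\cdot d\widehat{\mathbf W}+\int\Big(\frac{(g(Y^\pm)-u)\cdot u}{2R^0}+r^\pm\Big)dt .$$
Up to $\varsigma$ we have $|g(Y^\pm)-u|\le Cs^{1/6}$. So the martingale in $E^\pm$ has bracket at most $Cs^{4/3}$, and the other integral is at most $Cs^{37/60}$ in modulus. By (14) with $p'=5/8$, we get $|E^\pm|\le Cs^{37/60}$ on $[0,\varsigma]$ with probability tending to one.

The integrand $\frac1{4R^\pm}-\frac1{4R^0}$ has the sign opposite to that of $R^\pm-R^0$. Integrating from the last zero of this difference gives
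$$|R^\pm_t-R^0_t|\le2\sup_{[0,t]}|E^\pm|\le Cs^{37/60}.$$
Since $\frac{37}{60}-\frac{11}{20}=\frac1{15}$, this and (13) give (12) on $[0,\varsigma]$.

Finally, $\frac7{40}>\frac16$. So for small $t_0$, the bounds (12), (13) and (15) show that neither stopping condition holds at $\varsigma$. Hence $\varsigma=t_0$ on the event where these bounds hold. ∎

### A.4 Tossing a coin at each visit: part (b)

*Step 1. An approximation.* Let $\xi_1,\xi_2,\dots$ be independent fair signs, independent of $\beta$, and place them in the initial $\sigma$-field. For $\varepsilon\in(0,1]$, let $\widetilde Y^\varepsilon$ follow (8), except that at its $j$-th visit to $\Gamma$ it jumps by $\varepsilon\xi_j\mathbf e$. The first jump is at time $0$. The jumps do not accumulate, since the continuous part must travel a distance $\varepsilon$ between two of them.

Let $\widetilde N_q$ count the jumps up to time $q$. Itô's formula, applied at first with finitely many jumps, gives
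$$\varepsilon\,\mathbb E\widetilde N_q\le\mathbb E|h(\widetilde Y^\varepsilon_q)|+Cq,\qquad\mathbb E\,h(\widetilde Y^\varepsilon_q)^2\le Cq+\varepsilon^2\,\mathbb E\widetilde N_q .$$
Hence $\varepsilon\,\mathbb E\widetilde N_q\le C(1+q)$.

The event $\{\widetilde N_q\ge j\}$ depends only on $\beta,\xi_1,\dots,\xi_{j-1}$, so the partial sums of the jumps form a martingale in $j$. By Doob's inequality, their maximum has second moment at most $4\varepsilon^2\,\mathbb E\widetilde N_q\to0$. Gronwall's lemma then gives $\widetilde Y^\varepsilon\to\widetilde Y$ locally uniformly in probability.

Define $(Y^\varepsilon,\mathbf W^\varepsilon)$ from $\widetilde Y^\varepsilon$ by (9), and let $Q^\varepsilon$ be the inverse clock. As in A.1, all the clocks are continuous, strictly increasing and unbounded. Therefore $(Y^\varepsilon,\mathbf W^\varepsilon)\to(Y,\mathbf W)$ locally uniformly in probability.

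Each $\mathbf W^\varepsilon$ is a Brownian motion in a filtration whose initial $\sigma$-field contains the signs, so it is independent of them. All the $\mathbf W^\varepsilon$ have the same law, so Lusin's theorem gives $F(\mathbf W^\varepsilon)\to F(\mathbf W)$ in probability for every Borel $F$.

*Step 2. Moments.* Let $\varepsilon^4\le t\le1$. Write $h_t=h(Y^\varepsilon_t)$, let $t_j$ be the jump times of $Y^\varepsilon$, and put $\Lambda=\varepsilon\sum_j\mathbb P(t_j\le t)$. Itô's formula for $h^4$, $h^2$ and $|h|$ gives, respectively,
$$\mathbb E\,h_t^4\le Ct+\varepsilon^3\Lambda,\qquad\mathbb E\,Q^\varepsilon_t\le C(\mathbb E\,h_t^2+t),\qquad\big|\mathbb E|h_t|-\Lambda\big|\le C\,\mathbb E\,Q^\varepsilon_t .$$
For the second bound we used $|g|^2+2hV_0^1\ge\frac18-Ch^2$. All terms are finite if we first stop when $Q^\varepsilon$ reaches a fixed level, which is sent to infinity at the end.

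Together these inequalities give $t^{-1/4}\Lambda\le C(1+t^{-1/4}\Lambda)^{1/2}$. Therefore
$$\Lambda\le Ct^{1/4},\qquad\mathbb E|h_t|\le\Lambda+Ct^{1/2}.\tag{16}$$

*Step 3. The last coin decides the sign.* Fix $\gamma$, and take $\varepsilon^4\le t\le t_0$ with $t_0$ from Lemma 1. Consider the two solutions of (1) driven by $\mathbf W^\varepsilon$ and started at time $t_j$ from $Y^\varepsilon_{t_j-}\pm\varepsilon\mathbf e$. Let $G_j$ be the event that $t_j\le t$ and that both solutions avoid $\Gamma$ on $[t_j,t]$. Put $G=\bigcup_jG_j$.

On $G_j$, the $j$-th jump is the last one up to time $t$, and $\operatorname{sgn}h_t=\xi_j$. In particular, the $G_j$ are disjoint. By pathwise uniqueness off $\Gamma$, the event $G_j$ is determined by $\mathbf W^\varepsilon,\xi_1,\dots,\xi_{j-1}$. The sign $\xi_j$ is independent of all of these. Hence, for every $F$,
$$\mathbb P\big(F(\mathbf W^\varepsilon)h_t>0,\ G\big)=\tfrac12\mathbb P(G)\le\tfrac12 .$$

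Lemma 1, applied conditionally at each $t_j$, gives $\mathbb E[|h_t|;G]\ge(1-\gamma)\Lambda$. By (16),
$$\mathbb E[|h_t|;G^c]\le C(\gamma t^{1/4}+t^{1/2}).$$
Apply Markov's inequality on $G^c$ and let $\varepsilon\to0$. For every $c>0$ and every $F$,
$$\mathbb P\big(F(\mathbf W)h(Y_t)>ct^{1/4}\big)\le\frac12+\frac{C(\gamma+t^{1/4})}{c},\tag{17}$$
where $C$ does not depend on $F$, $\gamma$, $c$ or $t$.

*Step 4. Conclusion.* The drift in (11) is positive while $|h(Y)|$ is small. So, with probability tending to one as $t\downarrow0$,
$$R_t\ge\sup_{r\le t}\int_r^tg(Y)\cdot d\mathbf W .$$
Since $g(Y)$ is continuous and $|g(y_0)|=1$, the right-hand side divided by $\sqrt t$ converges in law to $|\mathcal N|$, with $\mathcal N$ standard normal. Thus
$$\limsup_{t\downarrow0}\mathbb P\big(|h(Y_t)|\le ct^{1/4}\big)\le\mathbb P\big(|\mathcal N|\le c^2/2\big).$$
Adding this to (17) bounds $\mathbb P(F(\mathbf W)h(Y_t)\ge0)$ uniformly in $F$. Let $t\to0$, then $\gamma\to0$, then $c\to0$. This proves (10), and hence (b).

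### A.5 Part (d)

We use the Stroock–Varadhan support theorem [10, Section VI.8]. For smooth bounded coefficients with bounded derivatives, the support of the law of (8) on $[0,q_0]$ contains the solution of $\dot y=V(y)\phi+\overline V_0(y)$ for every smooth control $\phi$. Here $\overline V_0$ is the Stratonovich drift. We cut off the coefficients outside a compact neighbourhood of the given integral curve.

Suppose the curve reaches $\{h<0\}$ at parameter $r_0$. Take $\phi=(-r_0/q_0,0,\dots,0)$. As $q_0\to0$, the controlled path, suitably reparametrized, converges uniformly to the curve. So for small $q_0$, with positive probability, $\widetilde Y$ crosses $\Gamma$ before time $q_0$ while staying in a fixed compact set. On this event $\tau\le\rho_{q_0}\le Cq_0<T$.

Now suppose that there is a strong solution on $[0,T]$. View it in the filtration generated by $\chi$ and $\mathbf W$, so that $\chi$ is $\mathcal F_0$-measurable, and prolong it beyond $T$ using (a). By (a), the pair $(Y,\mathbf W)$ is independent of $\chi$. The path of $Y$ up to $T$ is a function of $(\chi,\mathbf W)$, so it is a.s. a function of $\mathbf W$ alone.

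The conditional probability in (b) then equals $0$ or $1$ on $\{\tau+t<T\}$. Since $\mathbb P(\tau<T)>0$, this contradicts (b). ∎
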